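\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{Solving Weighted Path Order Constraints}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{weighted path order, ordering constraints, NP-completeness, undecidability}

\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\renewcommand{\AA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\key}{\mathsf{key}}

\begin{document}

\maketitle

\begin{abstract}
Ordering constraints are NP-complete for ground-total lexicographic path
orders and Knuth--Bendix orders. We study their common generalization, the
weighted path order, over a finite signature with a total precedence.
Satisfiability stays in NP for every fixed order induced by sum and max/plus
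interpretations, mixed freely. Larger coefficients are also allowed if some
symbol can add a positive constant to an argument. Without that condition,
satisfiability is undecidable for a fixed order induced by a linear
interpretation on the natural numbers.
\end{abstract}

\section{Introduction}

Saito and Hirokawa~\cite{SH26a,SH26b} generalize the weighted path order
(WPO)~\cite{YKS15} and propose ground-total instances of the resulting order
(GWPO) for theorem proving. A prover that records its ordering restrictions as
constraints~\cite{NR95} has to decide whether a Boolean combination of
equations $s = t$ and inequalities $s > t$ has a ground solution. This problem
is NP-complete for the lexicographic path order (LPO)~\cite{Com90,Nie93,NRV98}
and for the Knuth--Bendix order (KBO)~\cite{KV05}, by quite different proofs.
The WPO contains both orders, but we know of no earlier result on its
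constraints.

We prove three results, all for finite signatures and total precedences.
\begin{itemize}
\item For every ground-total GWPO induced by a well-ordered algebra and a
precedence (\cref{def:order}), constraint solving reduces in nondeterministic
polynomial time to a problem about values in the algebra
(\cref{thm:transfer}).
\item Constraint solving is in NP for every fixed WPO that interprets each
symbol by a linear function or a maximum of one-variable linear functions,
provided that all coefficients are $1$ or some symbol can add a positive
constant to an argument. The same holds for GWPOs that break ties by
Presburger-definable functions (\cref{thm:np}). The NP bounds for the LPO and
the KBO are special cases.
\item Some proviso is necessary: constraint solving is undecidable for a fixed
WPO induced by a linear interpretation on $\NN$. With one maximum in addition,
it is undecidable for a single inequality (\cref{thm:undecidable}).
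\end{itemize}

\section{Ordering Constraints}
\label{sec:constraints}

Let $\FF$ be a finite signature with a constant, and let $r \geqslant 1$ bound
its arities. Terms are ground unless they occur in a constraint. For
$t = f(t_1,\ldots,t_n)$ we call $t_1,\ldots,t_n$ the \emph{arguments} of $t$,
and we put $t^! = f^!(t_1,\ldots,t_n)$ with a fresh \emph{marked} symbol $f^!$.

Throughout, $\AA$ is an algebra on a well-ordered set. It interprets all
symbols $f$ and $f^!$ by weakly monotone functions, and it is weakly simple on
$\FF$, that is, $f_\AA(a_1,\ldots,a_n) \geqslant a_i$ for all $f \in \FF$ and
all $i$. The \emph{value} of $t$ in $\AA$ is written $[t]$. The precedence
$\succ$ is a strict total order on $\FF$.

\begin{definition}
\label{def:order}
For $t = f(t_1,\ldots,t_n)$ let
\[
\rank(t) = ([t],[t^!],f) \qquad\text{and}\qquad
\key(t) = (\rank(t),t_1,\ldots,t_n).
\]
The \emph{GWPO induced by $\AA$ and $\succ$} is defined on ground terms
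recursively: $s > t$ if
\begin{enumerate}
\item some argument $s_i$ of $s$ satisfies $s_i = t$ or $s_i > t$, or
\item $s > t_j$ for all arguments $t_j$ of $t$, and $\key(s) > \key(t)$.
\end{enumerate}
Ranks and keys are compared lexicographically, using $\succ$ on symbols and
$>$ on terms. We speak of a \emph{WPO} if all marked symbols are interpreted by
the same constant.
\end{definition}

This is the ground part of a monotonic GWPO of~\cite{SH26a}, whose first
reduction triple compares values and whose second one compares marked values
and then root symbols. We have written it as a semantic path order, using
\cite[Theorem~6]{SH26a}. The intersection with $\geqslant_\AA$ taken there is
redundant on ground terms, because $s > t$ implies $[s] \geqslant [t]$ by weak
simplicity. By \cite[Theorem~2]{SH26a}, the relation $>$ is a well-founded order
and is closed under contexts. It is also total, by induction on the sizes of
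$s \neq t$: if case~1 applies in neither direction, each term exceeds the
arguments of the other, and the keys decide.

Every term exceeds its arguments. Two further consequences of the definition
are used often:
\begin{description}
\item[(K1)] If $s < t$ and all arguments of $t$ are below $s$, then
$\key(s) < \key(t)$.
\item[(K2)] If $\key(s) < \key(t)$ and all arguments of $s$ are below $t$, then
$s < t$.
\end{description}

\begin{example}
\label{ex:sk}
Let $x \cdot_\AA y = x+y+1$ and $x \cdot^!_\AA y = y$, and interpret $\m{S}$,
$\m{K}$ and their marked versions by $0$. Then
$(x \cdot z) \cdot (y \cdot z) > ((\m{S} \cdot x) \cdot y) \cdot z$ and
$(\m{K} \cdot x) \cdot y > x$ hold for all ground instances. This is the
orientation of the combinator equations considered in~\cite{SH26a}.
\end{example}

\begin{definition}
A \emph{constraint} is a Boolean combination of atoms $s = t$ and $s > t$, where
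$s$ and $t$ are terms over $\FF$ with variables. A \emph{solution} is a
substitution of ground terms over $\FF$ that makes the constraint true. A
constraint is \emph{satisfiable} if it has a solution.
\end{definition}

The terms of a given value form an interval of the order, which we call a
\emph{class}. The least term of a class is called \emph{minimal}. Replacing an
argument by a term of the same class does not change the rank.

\begin{lemma}
\label{lem:first}
If a term is among the first $k$ terms of its class, then so is each of its
arguments. In particular, arguments of minimal terms are minimal.
\end{lemma}
\begin{proof}
If an argument of $t$ has $k$ smaller terms in its class, substituting them for
that argument gives $k$ smaller terms in the class of $t$.
\end{proof}

\section{Small Solutions}
\label{sec:small}

This section shows that a satisfiable constraint has a solution in which only
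quadratically many subterms matter. One cannot simply make each variable as
small as possible, since that may remove the room needed by other variables.

\begin{example}
Take the WPO with $\m{a}_\AA = \m{b}_\AA = 0$,
$\m{f}_\AA(x,y) = \max\{x,y+1\}$ and $\m{b} \succ \m{a}$. Enumerate the class of
value $1$ as $t_0 < t_1 < \cdots$. Then $\m{f}(t_i,\m{a}) = t_{2i+4}$, so exactly
$i+3$ terms lie between $t_i$ and $\m{f}(t_i,\m{a})$. Lowering $x$ within this
class can therefore make $x < z_1 < \cdots < z_k < \m{f}(x,\m{a})$ unsolvable.
\end{example}

We write $u+i$ for the $i$-th successor of a term $u$ in the well-order $>$.

\begin{lemma}
\label{lem:successor}
Let $t = u+1$ and $[t] = [u]$. With at most one exception, every argument of $t$
is minimal or an argument of $u$.
\end{lemma}
\begin{proof}
To \emph{lower} a non-minimal argument of $t$ is to replace it by the minimal
term of its class. The result $t'$ has the rank of $t$, and $t' \leqslant u$. So
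if $u$ is an argument of $t$, no other argument can be lowered, and we are done.

Otherwise all arguments of $t$ are below $u$, and $\key(u) < \key(t)$ by (K1).
Let $j$ be the first argument position at which these keys differ, with $j = 0$
if the ranks differ. It suffices to show that $t_i$ is minimal for $i > j$.

Suppose that such a $t_i$ can be lowered, giving $t'$. Then
$\key(t') > \key(u)$, so $t' \neq u$ and hence $t' < u$. By (K1), some argument
$u_l$ of $u$ satisfies $u_l \geqslant t'$. Thus $[u_l] = [u]$. Let $u'$ be $u$
with its $l$-th argument replaced by $u$ itself. Since $u < u'$, we have
$t \leqslant u'$, and (K1) gives $\key(u) < \key(t) \leqslant \key(u')$. The two
outer keys agree before position $l$. Hence $j \geqslant l$ and
$t_l \geqslant u_l$. As $i > l$, the term $t_l$ is still an argument of $t'$. We
obtain the contradiction $t' > t_l \geqslant u_l \geqslant t'$.
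\end{proof}

The next lemma rebuilds a stretch of a class above a term $u$. It replaces $w$
terms while using only $w+2r$ non-minimal terms up to $u$. This additive bound
is what keeps solutions polynomial. \emph{Increasing} always means strictly
increasing.

\begin{lemma}
\label{lem:gap}
Let $Y$ be a set of $w$ terms above $u$ in the class of $u$. There are a set $Z$
of at most $2w+1$ terms above $u$ in this class and an increasing map
$h \colon Y \to Z$ with the following property.
\begin{description}
\item[(Z1)] Every argument of an element of $Z$ is in $Z$ or is at most $u$, and
at most $w+2r$ of the latter are non-minimal.
\end{description}
Suppose that we are also given a term $t$ of this class that exceeds all
elements of $Y \cup \{u\}$ and whose arguments above $u$ belong to $Y$. Then $Z$
and $h$ can be chosen so that, in addition:
\begin{description}
\item[(Z2)] $\key(z) < \key(\hat t)$ for all $z \in Z$, where $\hat t$ results
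from $t$ by applying $h$ to its arguments in $Y$.
\end{description}
\end{lemma}
\begin{proof}
Let $Y = \{y_1 < \cdots < y_w\}$. The \emph{standard choice} is
$Z = \{u+1,\ldots,u+w\}$ and $h(y_i) = u+i$. These terms exist in the class of
$u$, as $u+i \leqslant y_i$. By \cref{lem:successor} they have at most $w+r$
non-minimal arguments altogether, so (Z1) holds. If $t$ is given, we distinguish
cases by the number of argument positions at which $t$ has a term above $u$.

\medskip\noindent\emph{No position.}
Then $\hat t = t$, and the standard choice satisfies (Z2) by (K1).

\medskip\noindent\emph{At least two positions.}
Form a context $E$ from $t$ by putting a hole at the last of these positions and
$u$ at the others. Let $h(y_i) = E^i[u]$ and $Z = h(Y)$. Property (Z1) is clear.
The keys of $E^i[u]$ and $\hat t$ agree before the first of these positions,
where $E^i[u]$ has $u$ and $\hat t$ has a larger term. This gives (Z2).

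\medskip\noindent\emph{Exactly one position.}
Then $t = D[y_k]$ for some $k$, where $D$ is a context of depth one whose other
arguments are at most $u$. For $x \geqslant u$ in the class, $D[x]$ has the rank
of $t$, its greatest argument is $x$, and its key increases with $x$. Put
$R = w-k$. Say that $x$ \emph{has room} if at least $R$ terms lie strictly
between $x$ and $D[x]$. The term $y_k$ has room.

Suppose first that $u+k$ has room. We take the standard choice, so
$\hat t = D[u+k]$. For $k < i \leqslant w$ we have $u+k < u+i < \hat t$, and
(K1) gives $\key(u+i) < \key(\hat t)$. For $1 \leqslant i \leqslant k$ we have
$u+i \leqslant D[u+(i-1)]$, and (K1) gives
$\key(u+i) \leqslant \key(D[u+(i-1)]) < \key(\hat t)$. So (Z2) holds.

Suppose now that $u+k$ has no room. We look for a second context $E$ that maps
the class into itself. Let $y$ be the least term above $u+k$ that has room, and
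take $y < z_1 < \cdots < z_R < D[y]$. Since $u+k$ has no room, there is a least
$l$ with $z_l \geqslant D[u+k]$. Assume that $z_i$ has the form $D[x_i]$ for all
$i \geqslant l$. Then $u+k \leqslant x_l$ and
\[
x_l < x_{l+1} < \cdots < x_R < y < z_1 < \cdots < z_{l-1} < D[x_l].
\]
So $x_l$ has room, which is impossible. Hence there is a term $z$, not of the
form $D[x]$, with $y < z < D[y]$ and $D[u+k] < z$. By (K1),
$\key(z) < \key(D[y])$.

Let $j$ be the position of the hole of $D$. Some argument of $z$ is above $u$.
Indeed, otherwise (K1) would give $\key(D[u+k]) < \key(z) < \key(D[y])$, and the
$j$-th argument of $z$ would be at least $u+k$. Form $E$ from $z$ by replacing
the last argument above $u$ by a hole and all other arguments above $u$ by $u$.
We claim that for all $x,x' > u$ in the class,
\begin{equation}
\label{eq:contexts}
E[x] \neq D[x'], \qquad\text{and}\qquad
x < x' \implies \key(E[x]) < \key(D[x']).
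\end{equation}
There are three possibilities.
\begin{itemize}
\item The keys of $z$ and $D[y]$ differ before position $j$. Up to and including
the first difference, the key of $z$ contains no argument above $u$. So
$\key(E[x]) < \key(D[x'])$ for all $x,x'$.
\item They agree before position $j$, and the hole of $E$ comes after $j$. The
$j$-th argument of $E[x]$ is at most $u$, so again
$\key(E[x]) < \key(D[x'])$ for all $x,x'$.
\item They agree before position $j$, and the hole of $E$ is at $j$. Then $z$
has no other argument above $u$, so $z$ has the form $E[x]$ and $E \neq D$. Both
parts of~\eqref{eq:contexts} follow.
\end{itemize}

Let $G$ be the closure of $\{D[u]\}$ under $D$ and $E$. It is an infinite subset
of the class. Let $g_0 < \cdots < g_w$ be its first $w+1$ elements, so that
$g_0 = D[u]$, and put
\[
Z = \{g_0\} \cup \{D[g_i], E[g_i] \mid 0 \leqslant i < w\}.
\]
By~\eqref{eq:contexts}, $Z$ has exactly $2w+1$ elements, and their keys are
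below $\key(D[g_w])$. Each $g_i$ with $i > 0$ is obtained from a smaller element
of $G$, so $g_0,\ldots,g_w \in Z$. Thus $g_w$ is the middle element of $Z$, and
there is an increasing $h \colon Y \to Z$ with $h(y_k) = g_w$. This gives (Z2).
The only arguments outside $Z$ are $u$ and the ground arguments of $D$ and $E$,
so (Z1) holds too.
\end{proof}

\begin{theorem}
\label{thm:small}
Let $\varphi$ be a satisfiable constraint with $m$ subterms. There are a
solution $\sigma$ and a set $P$ of at most $28rm^2$ terms such that
\begin{enumerate}
\item $e\sigma \in P$ for every subterm $e$ of $\varphi$, and
\item if an argument of an element of $P$ lies in a class that meets $P$, then
it belongs to $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Start with any solution $\sigma$. Let $V$ be the set of values $[e\sigma]$ for
subterms $e$ of $\varphi$. The \emph{anchors} of $\sigma$ are the terms
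$e\sigma$ and the minimal terms with value in $V$. List them as
$a_1 < \cdots < a_M$, where $M \leqslant 2m$, and let $a_{M+1}$ be a formal
element above all terms.

We go through $i = M, M-1, \ldots, 0$, changing the solution but not $V$ or $M$.
At stage $i$ we have a set $P$ of terms $\geqslant a_{i+1}$ with values in $V$.
Call a term \emph{pending} if it is a non-minimal argument of an element of $P$,
has its value in $V$, and is below $a_{i+1}$. We maintain these invariants:
\begin{itemize}
\item $P$ contains $a_{i+1},\ldots,a_M$;
\item if an argument of an element of $P$ is at least $a_{i+1}$ and has its value
in $V$, it is in $P$;
\item at most $3r(M-i)$ terms are pending.
\end{itemize}
At stage $M$ we take $P = \varnothing$.

Consider a stage $i \geqslant 1$. Put $u = a_i$, and let $Y$ be the set of
pending terms above $u$. The minimal terms with value in $V$ are anchors. Hence
every term strictly between $u$ and $a_{i+1}$ with value in $V$ is a non-minimal
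term in the class of $u$. Apply \cref{lem:gap} to $u$ and $Y$, with
$t = a_{i+1}$ if that is a term in the class of $u$. We extend the resulting map
$h \colon Y \to Z$ to
\[
H = Y \cup P \cup \{x \mid x \leqslant u \text{ or } [x] \notin V\}.
\]
It is the identity on the last set, and on $P$ it is given by
$h(f(x_1,\ldots,x_n)) = f(h(x_1),\ldots,h(x_n))$. All arguments of elements of
$P$ are in $H$, so $h$ is well defined. It preserves values, and on $P$ it
preserves ranks. By \cref{lem:first} it fixes minimal terms.

We prove the following by induction on $x \in H$.
\begin{description}
\item[(a)] If $x \in P$ and $[x] = [u]$, then $h(x)$ exceeds all elements of
$Z \cup \{u\}$.
\item[(b)] $h(s) < h(x)$ for all $s \in H$ with $s < x$.
\end{description}
By the induction hypothesis $h$ is increasing below $x$. So it preserves the
comparison of keys among the elements of $P$ up to $x$.

For (a), note that $t = a_{i+1}$ is in the class of $u$, that $t \leqslant x$,
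and that $h(t) = \hat t$. If an argument of $x$ is at least $t$, we apply (a) to
that argument. Otherwise $\key(t) \leqslant \key(x)$ by (K1), so (Z2) gives
$\key(z) < \key(\hat t) \leqslant \key(h(x))$ for all $z \in Z$. Moreover
$h(x) > u$, because $h(x)$ has an argument in $Z$ or equals $x$. Now (Z1) and
(K2) give $z < h(x)$ by induction on $z \in Z$.

Statement (b) is clear if $[s] < [x]$. So let $[s] = [x]$. If $x \notin P$, then
$s \notin P$, and (b) is immediate from the definition of $h$. If $x \in P$ and
$s \notin P$, then $[x] = [u]$ and (a) applies. For $s,x \in P$ we use an inner
induction on $s$. If an argument $x_j$ of $x$ is at least $s$, then
$h(s) \leqslant h(x_j) < h(x)$. Otherwise $\key(s) < \key(x)$ by (K1), and thus
$\key(h(s)) < \key(h(x))$. The arguments of $h(s)$ are already known to be below
$h(x)$, so (K2) applies.

Hence $h$ is increasing. It commutes with the root symbol at every anchor. So
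the substitution $\sigma' = h \circ \sigma$ satisfies $e\sigma' = h(e\sigma)$ for
all subterms $e$ of $\varphi$. It is therefore a solution, and its anchors are
$h(a_1) < \cdots < h(a_M)$. For stage $i-1$ we take $\sigma'$ and the set
$h(P) \cup Z \cup \{u\}$. The first two invariants hold by construction and
(Z1). The $|Y|$ pending terms in $Y$ disappear, while $Z$ contributes at most
$|Y|+2r$ new ones and $u$ at most $r$. So the third invariant holds as well.

At stage $0$ the set $P$ has the two required properties, since $a_1$ is the
least term with value in $V$. Each of the $M$ steps adds at most
$2|Y|+2 \leqslant 6rM+2$ elements. Thus
$|P| \leqslant 2m(12rm+2) \leqslant 28rm^2$.
\end{proof}

\section{Decidability}
\label{sec:decidability}

Terms in classes that do not meet $P$ may still be very large. All we need to
know about such a class is that it has enough elements.

\begin{definition}
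For $k \geqslant 1$ let $W_k(a)$ state that at least $k$ terms have the value
$a$. A \emph{value constraint} is a conjunction of atoms $e = e'$, $e < e'$ and
$W_k(e)$, with $k$ written in unary. Here $e$ and $e'$ are built from variables
and from unmarked and marked symbols. They are evaluated in $\AA$, and the
variables range over the values of ground terms over $\FF$.
\end{definition}

\begin{theorem}
\label{thm:transfer}
For every GWPO as in \cref{def:order}, a nondeterministic polynomial-time
algorithm maps constraints to value constraints in such a way that the input is
satisfiable if and only if some run has a satisfiable output.
\end{theorem}
\begin{proof}
Let $\varphi$ have $m$ subterms. The algorithm guesses
\begin{itemize}
\item nodes $1,\ldots,N$ with $N \leqslant 28r(r+1)m^2$, partitioned into
intervals called \emph{blocks}, each of which is declared \emph{open} or
\emph{closed};
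\item for each node $j$ in a closed block, a definition $f(j_1,\ldots,j_n)$ with
$j_1,\ldots,j_n < j$;
\item a total preorder on each closed block, meant to compare marked values; and
\item a node for each subterm of $\varphi$, where the node of
$f(e_1,\ldots,e_n)$ must be defined as $f$ applied to the nodes of
$e_1,\ldots,e_n$.
\end{itemize}
It checks that $\varphi$ is true when terms are compared by their nodes. It also
checks (K1) for all nodes $i < j$ in a common closed block. That is, if all
arguments of $j$ are below $i$, then $i$ must come before $j$ in the
lexicographic comparison by the guessed preorder, the precedence, and the
argument nodes. A run that fails a check has no output.

The output has a variable $x_B$ for each block $B$. It states that these
variables increase from block to block, that $W_{|B|}(x_B)$ holds for each open
block $B$, that every definition gives the value of its block, and that the
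marked values of the definitions compare as guessed.

If $\varphi$ is satisfiable, take $P$ from \cref{thm:small}. Let the nodes be the
elements of $P$ and their arguments, in increasing order, and group them into
blocks by value. Declare a block closed if it meets $P$, in which case it is
contained in $P$. This run passes the checks, and its output is satisfiable.

Conversely, take a solution of an output. Assign increasing terms of value $x_B$
to the nodes of each open block $B$, and assign terms to the other nodes by
following the definitions. The term $t_j$ of node $j$ has the value of its block.
We show $t_i < t_j$ for $i < j$ by induction on $j$ and then on $i$. Only nodes
in a common closed block need attention. If an argument $l$ of $j$ satisfies
$l \geqslant i$, then $t_i \leqslant t_l < t_j$. Otherwise the check and the
outer hypothesis give $\key(t_i) < \key(t_j)$. The arguments of $t_i$ are below
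$t_j$ by the inner hypothesis, so (K2) applies. Thus the terms are ordered like
their nodes, and they form a solution of $\varphi$.
\end{proof}

Guessing a chain of subterms goes back to Comon's simple systems~\cite{Com90},
and successors also play a central role in his procedure for the LPO. The
predicates $W_k$ come from the procedure of Korovin and Voronkov for the
KBO~\cite{KV05}. The new ingredient is \cref{thm:small}, which covers
arbitrary algebras. In particular, it allows LPO-like recursion inside a class to
interact with arguments from lower classes.

For many WPOs the reduction can be reversed. Suppose that two unary symbols
$\m{p} \succ \m{q}$ have the same increasing interpretation and that
$\m{p}_\AA(a) > a$ for all $a$. Then a WPO satisfies
\begin{equation}
\label{eq:values}
\m{p}(s) > \m{q}(t) \iff [s] \geqslant [t].
\end{equation}
Indeed, the values decide if $[s] \neq [t]$, and (K2) applies if $[s] = [t]$.

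\begin{corollary}
For a WPO with such symbols $\m{p}$ and $\m{q}$, satisfiability of constraints is
decidable if and only if satisfiability of value constraints without marked
symbols is decidable.
\end{corollary}
\begin{proof}
All marked values of a WPO are equal, so \cref{thm:transfer} gives one direction.
For the other, express comparisons of values by~\eqref{eq:values}, and express
$W_k(e)$ by fresh variables $z_1 > \cdots > z_k$ that all have the value of $e$.
\end{proof}

We now turn to the interpretations used in tools.

\begin{definition}
The algebra $\AA$ is \emph{max/linear} if its carrier is $\NN$ and every
$f \in \FF$ is interpreted by
\[
c_0 + c_1x_1 + \cdots + c_nx_n \qquad\text{or}\qquad
\max\{c_0,\ c_1x_1+d_1,\ \ldots,\ c_nx_n+d_n\},
\]
where $c_0,d_1,\ldots,d_n \in \NN$ and the \emph{coefficients} $c_1,\ldots,c_n$
are positive integers. It is \emph{linear} if only the first form occurs. A
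\emph{shift} is a ground context $C = f(\ldots,\Box,\ldots)$ of depth one whose
interpretation satisfies $C_\AA(x) = x+d$ for some $d > 0$ and all sufficiently
large $x$.
\end{definition}

\begin{theorem}
\label{thm:np}
Fix a GWPO induced by a max/linear algebra in which the interpretations of the
marked symbols are definable in Presburger arithmetic. If all coefficients are
$1$, or if there is a shift, then satisfiability of constraints is in NP. It is
NP-complete if there are at least two ground terms.
\end{theorem}

The proof needs a description of $W_k$ that is polynomial in $k$.

\begin{lemma}
\label{lem:count}
Let $\AA$ be max/linear with a shift $C$ that adds $d$. There are constants $n_0$
and $c$ such that, for all $k \geqslant 1$ and $n \in \NN$, $W_k(n)$ holds if and
only if $W_k(n')$ holds for some $n' \leqslant ck$ with
\[
n' = n \qquad\text{or}\qquad n_0 \leqslant n' \leqslant n
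\text{ and } n' \equiv n \pmod d.
\]
\end{lemma}
\begin{proof}
Choose $n_0$ above the values of the ground arguments of $C$ and so large that
$C_\AA(x) = x+d$ for $x \geqslant n_0$. Call a term a \emph{core} if its value is
at least $n_0$ and it is not of the form $C[s]$ with $[s] \geqslant n_0$. Every
term of value at least $n_0$ is $C^i[t]$ for a unique $i$ and a unique core $t$.
So for $n \geqslant n_0$, the terms of value $n$ correspond bijectively to the
cores $t$ with $[t] \leqslant n$ and $[t] \equiv n \pmod d$. This proves the
``if'' direction.

For the converse we may assume $n \geqslant n_0$ and treat each residue modulo
$d$ separately. If the values of the cores with that residue are bounded, the
number of terms of value $n$ (possibly infinite) is eventually constant on the
residue. Then $n'$ can be bounded by a constant.

Otherwise take a core $t = g(t_1,\ldots,t_l)$ with that residue whose value
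exceeds $f_\AA(n_0,\ldots,n_0)$ for all $f \in \FF$. If $g_\AA$ is linear, let
$t_j$ be an argument of greatest value. If $g_\AA$ is a maximum, let $t_j$ be an
argument at which it is attained. In both cases $[t_j] > n_0$, and replacing
$t_j$ by $C^i[t_j]$ gives a term of value $[t] + ic_jd$. This term is again a
core. For if it had the form $C[s]$, the hole of $C$ would be at position $j$ by
the choice of $n_0$, and then $t = C[t_j]$. Hence $W_k([t]+kc_jd)$ holds, and we
can take $n' = \min\{n,\ [t]+kc_jd\}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:np}]
By \cref{thm:transfer} it suffices to solve value constraints in NP. We add
$W_1(x)$ for each variable $x$ and let the variables range over $\NN$.

Suppose that there is a shift. For each atom $W_k(e)$ we guess $n' \leqslant ck$
and $k$ distinct terms of value $n'$. By \cref{lem:first}, the first $k$ terms of
that class have at most $k(n'+1)$ distinct subterms. So they can be guessed as a
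directed acyclic graph and checked in polynomial time. We then replace the atom
by the condition of \cref{lem:count} that relates $e$ and $n'$. Each of the
finitely many interpretations has a fixed existential definition in Presburger
arithmetic. The result is an existential Presburger formula of polynomial size,
and satisfiability of such formulas is in NP~\cite{BT76}.

Suppose that all coefficients are $1$ and there is no shift. We claim that the
values of terms are bounded. We may assume that some term has a positive value.
Then no linear symbol has arity above one, every unary linear symbol is the
identity, and all $d_i$ in maxima are $0$. So no value exceeds the greatest
$c_0$. We proceed as before, with $n'$ bounded by a constant and the condition
$e = n'$.

For NP-hardness, replace each variable of a propositional formula by an atom
$x > y$ with its own fresh variables $x$ and $y$.
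\end{proof}

Interpreting every symbol by $\max\{0,x_1,\ldots,x_n\}$ gives the LPO, and sums
give the KBO with natural weights~\cite{YKS15}. With total precedences,
\cref{thm:np} also covers the classes WPO($\mathcal{S}um$), WPO($\mathcal{M}ax$)
and WPO($\mathcal{MS}um$) of~\cite{YKS15}, since a status only permutes
arguments. It covers the GWPO of \cref{ex:sk} as well. For all these orders,
deciding whether $s\sigma > t\sigma$ holds for every ground substitution $\sigma$
is in coNP.

Every max/linear algebra acquires a shift when a fresh unary symbol is
interpreted by $x+1$, and this does not change the order on the old terms. So if
solutions may use this extra symbol, in the spirit of the extended signatures
of~\cite{NR95}, constraint solving is in NP for every fixed max/linear WPO.

\section{Undecidability}
\label{sec:undecidability}

Without a shift, the set of values of terms can be rich enough to encode
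computations.

\begin{theorem}
\label{thm:undecidable}
\begin{enumerate}
\item There is a WPO, induced by a linear algebra and a total precedence on a
finite signature, for which satisfiability is undecidable for conjunctions of
eight inequalities in six variables.
\item There is a WPO, induced by a max/linear algebra and a total precedence on a
finite signature, for which satisfiability of a single inequality is undecidable.
\end{enumerate}
\end{theorem}

We first turn a halting problem into one linear equation over sets generated by
affine maps. Then we define these sets by constraints.

Minsky~\cite[Chapter~14]{Min67} showed that there is a two-counter machine for
which it is undecidable whether a given configuration leads to the halting state.
Let its states be $0,\ldots,N-1$, where $0$ is the halting state. As in the
one-register encodings of Minsky and Conway~\cite{Con72}, we code state $s$ with
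counters $i,j$ by $N2^i3^j+s$. For the counter coded by $\pi \in \{2,3\}$, an
increment, a decrement and a successful zero test from state $s$ to state $s'$
become the rules
\begin{align*}
Nm+s &\mapsto \pi Nm+s', \qquad\qquad \pi Nm+s \mapsto Nm+s',\\
\pi Nm+N\rho+s &\mapsto \pi Nm+N\rho+s' \qquad (0 < \rho < \pi),
\end{align*}
where $m$ ranges over $\NN$. We add the rule $Nm \mapsto 0$. This gives finitely
many rules
\[
a_jm+b_j \mapsto a'_jm+b'_j \qquad (1 \leqslant j \leqslant J)
\]
with natural parameters and $a_j \geqslant 1$, for which $n \mapsto^* 0$ is
undecidable.

Put $\Delta = 6J+2$ and choose $\kappa$ such that
$Q = 6^\kappa > \Delta \cdot 3^{4J+12}$. Let
\[
\alpha = 2^{4\kappa}3^{2\kappa}, \qquad \beta = 2^{2\kappa}3^{4\kappa}, \qquad
\mu_j = Q+6j+1 \quad (0 \leqslant j \leqslant J).
\]
The numbers $\alpha$ and $\beta$ are multiplicatively independent multiples of
$Q$. For $\gamma \in \{\alpha,\beta\}$ we write $\bar\gamma$ for the other one.
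Consider the least subsets of $\NN$ that satisfy the following equations, for
$\gamma \in \{\alpha,\beta\}$ and $1 \leqslant j \leqslant J$:
\begin{align*}
L_\gamma &= \{\mu_0\} \cup
  \bigcup_{j=1}^J \bigl(\mu_j + Q^2\gamma^{b_j}\bar\gamma^{b'_j}L_{\gamma,j}\bigr)
&
L_{\gamma,j} &= L_\gamma \cup \gamma^{a_j}\bar\gamma^{a'_j}L_{\gamma,j}
\\
M_\gamma &= \{\mu_0+Q\mu_0\} \cup \bigcup_{j=1}^J \bigl(\mu_j + QM'_\gamma\bigr)
&
M'_\gamma &= M_{\bar\gamma} \cup \gamma M'_\gamma
\end{align*}
Thus the elements of $L_\gamma$ other than $\mu_0$ are the numbers
$\mu_j+Q^2\gamma^k\bar\gamma^{k'}x'$, where $k \mapsto k'$ by rule $j$ and
$x' \in L_\gamma$. The elements of $M_\gamma$ other than $\mu_0+Q\mu_0$ are the
numbers $\mu_j+Q\gamma^lz'$ with $j \geqslant 1$, $l \in \NN$ and
$z' \in M_{\bar\gamma}$. All elements of $L_\gamma$ and $M_\gamma$ are coprime to
$6$, and the residue modulo $Q$ determines the index $j \in \{0,\ldots,J\}$.

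An element of $L_\gamma$ lists unrelated steps of the machine. In the next lemma,
$x$ lists the odd-numbered steps of a run and $y$ the even-numbered ones. The
equation forces consecutive steps to fit together.

\begin{lemma}
\label{lem:equation}
Let $\gamma \in \{\alpha,\beta\}$ and $n \in \NN$. Then $n \mapsto^* 0$ if and
only if $x+Q\gamma^ny = z$ for some $x \in L_\gamma$, $y \in L_{\bar\gamma}$ and
$z \in M_\gamma$.
\end{lemma}
\begin{proof}
For the ``only if'' direction we use induction on the length of the run, for
both choices of $\gamma$. For $n = 0$ take $x = y = \mu_0$. Let $n \mapsto n'$ by
rule $j$, and let $y+Q\bar\gamma^{n'}x' = z'$ be a solution for $\bar\gamma$ and
$n'$. Then $x = \mu_j+Q^2\gamma^n\bar\gamma^{n'}x'$ and $z = \mu_j+Q\gamma^nz'$
satisfy $x+Q\gamma^ny = z$.

For the converse, call $2^{\kappa i}3^{\kappa i'}$ an \emph{odd monomial} if $i$
and $i'$ are positive and odd. Odd monomials are multiples of $Q$, and
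$Q\gamma^n$ is one. We prove the following by induction on $z$: if $w$ is an odd
monomial and $x+wy = z$ with $x \in L_\gamma$, $y \in L_{\bar\gamma}$ and
$z \in M_\gamma$, then $w = Q\gamma^l$ for some $l$ with $l \mapsto^* 0$.

Since $x \equiv z \pmod Q$, the numbers $x$ and $z$ have the same index $j$. If
$j = 0$, then $wy = Q\mu_0$. So $w = Q$, because $y$ and $\mu_0$ are coprime to
$6$. If $j > 0$, we cancel $\mu_j$ and obtain
\[
Q^2\gamma^k\bar\gamma^{k'}x' + wy = Q\gamma^lz'
\]
with $k \mapsto k'$, $x' \in L_\gamma$ and $z' \in M_{\bar\gamma}$. Consider the
exponent of a prime $\pi \in \{2,3\}$ in these three numbers. It is an even
multiple of $\kappa$ in the first one and an odd multiple of $\kappa$ in the other
two. The least of the three exponents occurs at least twice. So the last two are
equal and smaller than the first. It follows that $w = Q\gamma^l$ and that
$w' = Q\gamma^{k-l}\bar\gamma^{k'}$ is an odd monomial.

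Division by $w$ gives $y+w'x' = z'$ with $z' < z$. By the induction hypothesis,
$w' = Q\bar\gamma^{l'}$ with $l' \mapsto^* 0$. Multiplicative independence gives
$k = l$ and $k' = l'$. Hence $l \mapsto l' \mapsto^* 0$.
\end{proof}

It is easy to generate the sets by linear interpretations. The difficulty is that
variables range over all terms, including those that combine the generators in
unintended ways. We exclude these terms by generating every number twice, with
different offsets.

Substitute the defining expressions for $L_\gamma$ and $M_{\bar\gamma}$ in the
equations for $L_{\gamma,j}$ and $M'_\gamma$. Each of the $2J+6$ unknowns $S$ is
then a union of \emph{alternatives}. An alternative is either $\{\delta\}$ with
$\delta \geqslant Q$, or $\delta+\lambda T$ with $\delta \in \NN$, an unknown $T$
and a positive multiple $\lambda$ of $Q$. The residue of every $\delta$ modulo
$Q$ is below $\Delta$, and different alternatives of one unknown have different
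residues.

Give each unknown $S$ two \emph{offsets} $e_S$ and $e'_S$, using each of the
numbers $\Delta \cdot 3^i$ with $0 \leqslant i < 4J+12$ once. For each alternative
of $S$ we introduce two symbols $g$ and $g'$:
\begin{align*}
g_\AA &= \delta-e_S & g'_\AA &= \delta-e'_S
  && \text{for } \{\delta\},\\
g_\AA(x) &= \lambda(x+e_T)+\delta-e_S & g'_\AA(x) &= \lambda(x+e'_T)+\delta-e'_S
  && \text{for } \delta+\lambda T.
\end{align*}
These interpretations are linear. Their constant parts are positive, since all
offsets are positive and below $Q$. The signature may also contain
\emph{auxiliary} symbols, whose interpretations take only multiples of $Q$ as
values.

\begin{lemma}
\label{lem:definable}
A number $n$ belongs to $S$ if and only if $n = [s]+e_S = [t]+e'_S$ for some terms
$s$ and $t$.
\end{lemma}
\begin{proof}
If $n \in S$, follow a derivation of this fact, building $s$ from the symbols $g$
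and $t$ from the symbols $g'$.

For the converse we use induction on $s$. The root symbols show that
$[s] \equiv \rho-e$ and $[t] \equiv \rho'-e' \pmod Q$. Here $\rho,\rho' < \Delta$
are the residues of their alternatives and $e,e'$ are the offsets they subtract.
For an auxiliary root we take both numbers to be $0$. Hence
\[
\rho+e_S+e' \equiv \rho'+e'_S+e \pmod Q.
\]
Both sides are below $Q$, so they are equal. Offsets are multiples of $\Delta$,
which gives $\rho = \rho'$ and $e_S+e' = e'_S+e$. Ternary expansions are unique
and $e_S \neq e'_S$, so $e = e_S$ and $e' = e'_S$. The roots of $s$ and $t$ are
therefore the symbols $g$ and $g'$ of one alternative of $S$.

If the alternative is $\{\delta\}$, then $n = \delta \in S$. If it is
$\delta+\lambda T$, then $s = g(s_1)$ and $t = g'(t_1)$ with
$(n-\delta)/\lambda = [s_1]+e_T = [t_1]+e'_T$. This number is in $T$ by the
induction hypothesis, so $n \in S$.
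\end{proof}

\begin{proof}[Proof of \cref{thm:undecidable}]
We use the following auxiliary symbols, where $S$ ranges over $L_\alpha$,
$L_\beta$ and $M_\alpha$:
\begin{gather*}
\m{p}_\AA(x) = \m{q}_\AA(x) = Qx+Q, \qquad \m{a}_\AA(x) = \alpha x, \qquad
\m{h}_\AA(x,y) = Qx+Q^2y+Q,\\
(\m{k}_S)_\AA(x) = Q(x+e_S), \qquad (\m{k}'_S)_\AA(x) = Q(x+e'_S).
\end{gather*}
Take a total precedence in which $\m{a}$ is greatest and $\m{p} \succ \m{q}$.
Write $s \approx t$ for $\m{p}(s) > \m{q}(t) \land \m{p}(t) > \m{q}(s)$, which
expresses $[s] = [t]$ by~\eqref{eq:values}. Given $n$, consider the conjunction of
\begin{gather*}
\m{k}_{L_\alpha}(x) \approx \m{k}'_{L_\alpha}(x'), \qquad
\m{k}_{L_\beta}(y) \approx \m{k}'_{L_\beta}(y'), \qquad
\m{k}_{M_\alpha}(z) \approx \m{k}'_{M_\alpha}(z'),\\
\m{h}\bigl(\m{k}_{L_\alpha}(x),\ \m{a}^n(\m{k}_{L_\beta}(y))\bigr)
\approx \m{p}(\m{k}_{M_\alpha}(z)).
\end{gather*}
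Put $X = [x]+e_{L_\alpha}$, $Y = [y]+e_{L_\beta}$ and $Z = [z]+e_{M_\alpha}$. By
\cref{lem:definable}, the solutions of the first line yield exactly the triples
$(X,Y,Z) \in L_\alpha \times L_\beta \times M_\alpha$. The second line says
$Q^2(X+Q\alpha^nY)+Q = Q^2Z+Q$. By \cref{lem:equation}, the constraint is
satisfiable if and only if $n \mapsto^* 0$. This proves the first claim.

For the second claim we add the auxiliary symbols
\[
\m{b}_\AA(x,y) = Qx+Qy+Q, \qquad \m{m}_\AA(x,y) = \max\{0,\ 2Qx+Q,\ 2Qy+Q\}.
\]
Then $[\m{b}(s,t)] \leqslant [\m{m}(s,t)]$, with equality exactly when
$[s] = [t]$. Write the four conditions above as $s_i \approx t_i$, and for
$f \in \{\m{b},\m{m}\}$ put
\[
u_f = \m{b}\bigl(\m{b}(f(s_1,t_1),f(s_2,t_2)),\ \m{b}(f(s_3,t_3),f(s_4,t_4))\bigr).
\]
A ground instance satisfies $[u_{\m{b}}] \geqslant [u_{\m{m}}]$ exactly when it
satisfies all four conditions. So the inequality
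$\m{p}(u_{\m{b}}) > \m{q}(u_{\m{m}})$ is satisfiable if and only if
$n \mapsto^* 0$.
\end{proof}

The two sides of the last inequality have different roots. Hence, for the second
order, it is undecidable whether $s\sigma > t\sigma$ holds for all ground
substitutions $\sigma$. In the first order every term has a larger value than its
arguments, so terms are compared by value, then by root symbol, and then
lexicographically. That order is thus a KBO with subterm coefficients in the sense
of Ludwig and Waldmann~\cite{LW07}, with natural numbers as weights and
coefficients. The decidability theorem of Korovin and Voronkov therefore does not
extend to that family.

The undecidability results for path order constraints known to us use quantifier
alternation~\cite{CT97} or precedences that are not total~\cite{RTA24}.
\Cref{thm:undecidable} needs neither. \Cref{thm:np,thm:undecidable} do not
classify all linear algebras without a shift. Our construction uses coefficients
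of the form $2^i3^j$ and relies on having two primes. We leave open whether
constraints are decidable when all coefficients are powers of a single number.

\end{document}
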